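# Exact Simultaneous Convergence Guarantees for Occupancy Probability Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of size $n$ splits an alphabet into classes of symbols that were seen equally often. The probability $M_k$ of the class seen $k$ times is the $k$-th occupancy probability. Its minimax mean squared error is known up to constant factors for one $k$ at a time. We study all the occupancy probabilities together and determine their minimax additive risk, including the leading constant, for every alphabet size. For an unbounded alphabet it is $(1+o(1))\log n/(2n)$, whereas every threshold hybrid of the Good-Turing and maximum likelihood estimators has risk $\Omega(n^{-3/5})$. We also treat arbitrary collections of indices, and find the asymptotically smallest simultaneous confidence sphere and confidence cube. One explicit estimator attains all these bounds without knowing the alphabet size.

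**Keywords:** Good-Turing Estimator, Occupancy Probability, Minimax Risk, Simultaneous Inference, Laguerre Polynomials

## 1. Introduction

Suppose that $n$ independent observations are drawn from an unknown distribution on $m$ symbols, where $m$ may be infinite. The occupancy probability (OP) $M_k$ is the chance that one more observation is a symbol seen exactly $k$ times so far. A model of the whole distribution needs all of $M_0,\dots,M_n$, so it calls for guarantees on the entire vector.

Painsky (2022) bounded the worst-case mean squared error (MSE) of the Good-Turing (GT) estimator. He combined GT with the maximum likelihood (ML) estimator to obtain an MSE of $O(n^{-4/5})$ for each $k$. He also introduced the additive risk over a collection of indices, and gave a bound on it that is evaluated numerically.

We show that the *sum* of all $n+1$ mean squared errors can be made as small as $(1+o(1))\log n/(2n)$, and that no estimator does better. Our contributions are the following.

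- The exact asymptotic minimax additive risk, uniformly over $2\le m\le\infty$ (Theorem 4). Its behavior changes at $m\asymp n/\log^3n$ and at $m\sim4n/\log n$.
- The minimax additive risk of any collection of OP's, up to $o(\log n/n)$ (Theorem 5).
- A lower bound for all threshold hybrids of GT and ML (Proposition 6).
- The exact asymptotic radii of the best confidence sphere and cube (Theorem 7).

Sections 2 and 3 give the background and the notation. Section 4 defines our estimator and studies its risk. Section 5 concerns hybrid estimators, Section 6 concerns confidence regions, and Section 7 concludes. Technical proofs and the minimax lower bounds are in the appendices.

## 2. Previous Work

Let $N_u$ count the appearances of the symbol $u$ in a sample from $p$, and let $\Phi_k$ count the symbols with $N_u=k$. The OP and its two classical estimators (Good, 1953) are

$$M_k=\sum_up(u)\mathbb 1(N_u=k),\qquad \hat M_k^{ML}=\frac{k\Phi_k}{n},\qquad \hat M_k^{GT}=\frac{(k+1)\Phi_{k+1}}{n}.\tag{1}$$

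McAllester and Schapire (2000) and Drukh and Mansour (2005) proved deviation bounds for GT, and the latter also studied a GT-ML hybrid. Painsky (2022) proved the MSE bounds $O(\sqrt k/n)$ for GT and $O(n^{-4/5})$ for the hybrid. For $k=0$, Rajaraman et al. (2017) found the minimax rate, Acharya et al. (2018) found the worst-case constant of GT, and Yi and You (2026b) showed that this constant is minimax.

The closest work to ours is Yi and You (2026a). They showed that for a single $1\le k\le n/2$, the minimax MSE has order

$$\frac1{n\sqrt k}+\min\left\{\frac{\sqrt k}{n},\ \frac{(1+\log_+(n/k^{3/2}))^{3/2}}{nk}\right\}.\tag{2}$$

They also gave first-order results for fixed $k$ and for part of the range of growing $k$. Their estimator adds to ML a low-pass filtered version of the difference between GT and ML. We adopt this form with a different filter. The two sources of error in our analysis, and the scales $\log n$ and $\log^3n$, are already visible in (2). However, (2) does not determine the additive risk, because the worst distribution depends on $k$. Its sum over $k$ has order $n^{-1/2}$.

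Acharya et al. (2013) estimated the whole vector by linear combinations of neighboring $\Phi_j$'s. They obtained the optimal rates in $l_1$ distance and KL divergence up to logarithmic factors. Their bias and variance bounds already point to an additive risk of $1/n$ times a power of $\log n$. What we add is the exact power, the constant, the dependence on $m$ and matching lower bounds.

Our lower bounds use the empirical Bayes view of random sums (Zhang, 2005). The idea of perturbing a prior along Laguerre directions and linearizing the Poisson Bayes rule appears in Polyanskiy and Wu (2021), who used it to find regret rates. Laguerre polynomials also control the bias of the unseen species estimator of Orlitsky et al. (2016).

## 3. Problem Statement

Let $\Delta_m$ be the set of distributions on $m$ symbols, and let $\Delta=\Delta_\infty$. For $\mathcal K\subseteq\{0,\dots,n\}$, the worst-case and minimax additive risks are

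$$R_n(\hat M,\Delta_m,\mathcal K)=\sup_{p\in\Delta_m}\sum_{k\in\mathcal K}\mathbb E(\hat M_k-M_k)^2,\qquad R_n^*(\Delta_m,\mathcal K)=\inf_{\hat M}R_n(\hat M,\Delta_m,\mathcal K).\tag{3}$$

The infimum allows any estimator, which may depend on $m$ and $\mathcal K$. We omit $\mathcal K$ when it is the full set.

Write $\ell=\log n$ (natural logarithm) and $\lambda_u=np(u)$, and let $\mathrm{poi}_\lambda$ be the Poisson law with mean $\lambda$. Vectors belong to the space $l_2$, with basis $e_0,e_1,\dots$ and norm $\|\cdot\|$. For a random vector, $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$, and $\operatorname{Cov}$ is the associated bilinear form. Constants $c,C$ may depend on parameters that are declared fixed. We prove uniform statements along arbitrary sequences, passing to subsequences when convenient.

Our results are expressed through one function. Let $\xi(\omega)=2-2\cos\omega$ and

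$$\psi(y)=\frac y\pi\int_0^\pi\xi\,\mathbb 1(y\xi\le1)\,d\omega=\begin{cases}2y,&0\le y\le\frac14,\\[2pt] \frac1\pi\left(4y\arcsin\frac1{2\sqrt y}-\sqrt{4y-1}\right),&y>\frac14.\end{cases}\tag{4}$$

For $y\ge1/4$, the substitution $t=y\xi$ gives $\psi(y)=\pi^{-1}\int_0^1\sqrt{t/(4y-t)}\,dt$. Hence $\max\psi=\psi(1/4)=1/2$, and $\psi(y)\sim1/(3\pi\sqrt y)$ at infinity.

Let $V(y)=y\psi(y)$, and let $\bar V$ be its least concave majorant on $[0,\infty)$. Put $\Psi(y)=\bar V(y)/y$, with $\Psi(0)=1/2$. Then $\bar V$ is nondecreasing, $\Psi$ is nonincreasing, and

$$\Psi(y)=\tfrac12\quad(y\le\tfrac14),\qquad \Psi(y)\sim\frac1{3\pi\sqrt y}\quad(y\to\infty).\tag{5}$$

## 4. The MSE of the Filtered Good-Turing Estimator

### 4.1 The Filter

Let $L_j$ be the Laguerre polynomials. The functions $\varphi_j(x)=e^{-x/2}L_j(x)$ form an orthonormal basis of $L^2(0,\infty)$. We use the following classical facts (Olver et al., 2010, Chapter 18):

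$$|\varphi_j|\le1,\quad xL_j'=j(L_j-L_{j-1}),\quad L_j'=-\sum_{i<j}L_i,\quad\int_0^\infty xe^{-x}L_i'L_j'\,dx=j\,\mathbb 1(i=j),\tag{6}$$

$$x\varphi_j=(2j+1)\varphi_j-(j+1)\varphi_{j+1}-j\varphi_{j-1},\tag{7}$$

$$L_j(\rho x)=\sum_i\mathrm{Bin}(i;j,\rho)L_i(x),\tag{8}$$

$$\varphi_j(x)=e^{x/2}\int_0^\infty\mathrm{poi}_t(j)J_0(2\sqrt{tx})\,dt.\tag{9}$$

Here $J_0$ is the Bessel function, and $|J_0|\le1$.

For $h\in l_2$ put $\tilde h=\sum_jh_j\varphi_j$. Let $\Pi_T$ be the orthogonal projection of $l_2$ that replaces $\tilde h$ by $\tilde h\,\mathbb 1_{[0,T]}$. Set $d_j=j(e_{j-1}-e_j)$ and $d_0=0$, so that $\hat M^{GT}-\hat M^{ML}=n^{-1}\sum_ud_{N_u}$.

By (6), $\tilde d_j=-xe^{-x/2}L_j'$, and the functions $\tilde d_j/\sqrt{jx}$, $j\ge1$, are orthonormal. Bessel's inequality gives

$$\sum_{j\ge1}j(h_{j-1}-h_j)^2\le\int_0^\infty x\tilde h(x)^2dx.\tag{10}$$

The *filtered GT estimator* is $\hat M^F=\hat M^{ML}+\Pi_T(\hat M^{GT}-\hat M^{ML})$ with $T=\ell+3\log\ell$. Explicitly,

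$$\hat M_k^F=\frac{k\Phi_k}n-\frac1n\sum_{j\ge1}\Phi_j\int_0^Txe^{-x}L_k(x)L_j'(x)\,dx.\tag{11}$$

In upper bounds we keep the coordinates $k>n$, which can only increase the error.

**Proposition 1** *As $T\to\infty$, the following hold, the first three uniformly in $j$.*

*(a) $v_T(j):=\|\Pi_Td_j\|^2=(1+o(1))T^2V(j/T)$.*

*(b) $\|\Pi_Te_j\|^2\le C\sqrt{T/(j+1)}$.*

*(c) The vector $h=\Pi_Te_j$ satisfies $\sum_{i\ge1}(h_{i-1}-h_i)^2\le2+o(1)$ and $\sum_{i\ge1}i(h_{i-1}-h_i)^2\le(\frac12+o(1))T$.*

*(d) If $j/T\to y\in(0,\infty)$, then $((\Pi_Td_j)_{j+a}/j)_{a\in\mathbb Z}$, padded with zeros, converges in $l_2(\mathbb Z)$. The limit $b$ depends only on $y$, and $y\|b\|^2=\psi(y)$.*

The proof is in Appendix A. The error of the estimator decomposes as

$$n(\hat M^F-M)=B+D,\qquad B=\sum_u(N_u-\lambda_u)e_{N_u},\qquad D=\sum_u\Pi_Td_{N_u}.\tag{12}$$

Call a symbol *light* if $p(u)\le1/T$, and *heavy* otherwise. There are at most $T$ heavy symbols, and $\max_{j\le n}v_T(j)\le n^{1/2+o(1)}$. So the heavy part of $D$ always has norm $o(\sqrt n)$. The next two propositions are proved in Appendix B.

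**Proposition 2** *Let $F_u$ be $l_2$-valued functions such that $\sum_{u\in U}F_u(N_u)$ converges. If $p(u)\le\bar p\le1/2$ on $U$, then*

$$\operatorname{Var}\sum_{u\in U}F_u(N_u)\le(1+4\bar p)\sum_{u\in U}\operatorname{Var}F_u(N_u).$$

*With no restriction on $p$, the inequality holds with the factor $4$.*

**Proposition 3** *Uniformly in $p\in\Delta$,*

$$\|\mathbb E(B+D)\|^2=o(n),\qquad\operatorname{Var}B\le n\Big(1-\sum_up(u)^2\Big)+o(n).$$

### 4.2 Bounded and Unbounded Alphabet Analysis

Let $p\in\Delta_m$ and $\mathcal V=nT\,\Psi(n/(mT))$. Since $\sum_uN_u=n$, Proposition 1(a) and Jensen's inequality for $\bar V$ give

$$\sum_uv_T(N_u)\le(1+o(1))\mathcal V$$

for every sample. For $m=\infty$ we use $V(y)\le y/2$ instead. Applying Proposition 2 to the light symbols, we get $\operatorname{Var}D\le\mathcal V+o(n+\mathcal V)$.

Next we bound the covariance of $B$ and $D$. A binomial variable $N$ with mean $\lambda$ has $\mathbb E(N-\lambda)^4\le3\lambda^2+\lambda$ and $\mathbb E(N+1)^{-1}\le1/\lambda$. By Proposition 1(b), the Cauchy-Schwarz inequality and $\|\Pi_Te_N\|\le1$,

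$$\mathbb E(N-\lambda)^2\|\Pi_Te_N\|^2\le C\min\{\lambda,\sqrt{T\lambda}\}.$$

Proposition 2 and (5) now give $\operatorname{Var}(\Pi_TB)\le C\min\{n,\sqrt{Tmn}\}\le C\mathcal V/T$. Since $D=\Pi_TD$,

$$\operatorname{Cov}(B,D)=\operatorname{Cov}(\Pi_TB,D)=o(n+\mathcal V).$$

Together with Proposition 3, this yields $\mathbb E\|B+D\|^2\le(1+o(1))(n(1-1/m)+\mathcal V)$. The monotonicity of $\bar V$ and $\Psi$ lets us replace $T$ by $\ell$. This proves the upper bound in our main theorem. The lower bound is proved in Appendix E.

**Theorem 4** *As $n\to\infty$, uniformly over $2\le m\le\infty$, both $R_n(\hat M^F,\Delta_m)$ and $R_n^*(\Delta_m)$ equal*

$$\frac{1+o(1)}n\left(1-\frac1m+\Psi\Big(\frac n{m\log n}\Big)\log n\right).\tag{13}$$

*In particular,*

$$R_n^*(\Delta_m)\sim\begin{cases}\dfrac{\log n}{2n},&m\ge\dfrac{4n}{\log n},\\[10pt] \dfrac1n\left(1-\dfrac1m+\dfrac1{3\pi}\sqrt{\dfrac{m\log^3n}{n}}\right),&m=o\Big(\dfrac n{\log n}\Big).\end{cases}$$

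Thus the OP vector can be estimated at the parametric rate $1/n$ if and only if $m=O(n/\log^3n)$.

### 4.3 Arbitrary Collection Analysis

**Theorem 5** *Uniformly over $2\le m\le\infty$ and $\mathcal K\subseteq\{0,\dots,n\}$, both $R_n(\hat M^F,\Delta_m,\mathcal K)$ and $R_n^*(\Delta_m,\mathcal K)$ equal*

$$\frac{\log n}n\left(\sup_{p\in\Delta_m}\sum_up(u)\,\psi\Big(\frac{np(u)}{\log n}\Big)\,\mathrm{poi}_{np(u)}(\mathcal K)+o(1)\right).\tag{14}$$

For example, let $m=\infty$. The supremum tends to $\min\{2c,1/2\}$ for $\mathcal K=\{k\le c\log n\}$, and to $1/4$ for the even indices.

We prove the upper bound here and the lower bound in Appendix F. By Propositions 2 and 3, the risk at $p$ is at most

$$n^{-2}\sum_{u\text{ light}}\mathbb E\sum_{k\in\mathcal K}(\Pi_Td_{N_u})_k^2+o(\ell/n).$$

For $N\sim\mathrm{Bin}(n,\lambda/n)$ and $N^*\sim1+\mathrm{Bin}(n-1,\lambda/n)$, we have the size-bias identity $\mathbb E[Ng(N)]=\lambda\mathbb Eg(N^*)$. So it suffices to show, uniformly in $\lambda$ and $\mathcal K$, that

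$$\mathbb E\left[\frac1{N^*\ell}\sum_{k\in\mathcal K}(\Pi_Td_{N^*})_k^2\right]\le\psi(\lambda/\ell)\,\mathrm{poi}_\lambda(\mathcal K)+o(1).\tag{15}$$

Suppose that $\lambda/\ell\to y\in[0,\infty]$. Then $N^*/T\to y$ in probability. The variable in brackets is at most $\psi(N^*/T)+o(1)$, which is bounded. This settles the cases $y=0$ and $y=\infty$.

Otherwise, Proposition 1(d) shows that the left side is $y\sum_ab_a^2\,\mathrm P(N^*+a\in\mathcal K)+o(1)$. For each fixed $a$, the law of $N^*+a$ is within $o(1)$ of $\mathrm{poi}_\lambda$ in total variation, because $\lambda\to\infty$ and $\lambda/n\to0$. This proves (15).

## 5. The Hybrid Estimator

The simultaneous scheme of Painsky (2022) uses GT for $k\le k^*$ and ML for $k>k^*$, and optimizes the threshold. No threshold comes close to (13).

**Proposition 6** *For every deterministic choice of $k^*=k_n^*$, the hybrid estimator satisfies $R_n(\hat M^{hyb},\Delta)=\Omega(n^{-3/5})$.*

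**Proof** Let $p$ be uniform on $m$ symbols and let $\lambda=n/m$.

If $k^*\le n^{2/5}$, choose $m$ so that $\lambda\sim2n^{2/5}$. For $\sqrt\lambda\le k-\lambda\le2\sqrt\lambda$, the bias of ML is $(k-\lambda)\mathrm{Bin}(k;n,1/m)/\lambda=\Omega(1/\lambda)$. These squared biases sum to $\Omega(\lambda^{-3/2})$.

If $k^*>n^{2/5}$, choose $\lambda\sim n^{2/5}/2$ and consider only $k\le n^{2/5}$. The error of GT is $n^{-1}\sum_uY_{u,k}$, where $Y_{u,k}=(k+1)\mathbb 1(N_u=k+1)-\lambda\mathbb 1(N_u=k)$. We have $\sum_k\mathbb EY_{u,k}^2\ge\lambda^2\mathrm P(N_u\le n^{2/5})=\Omega(\lambda^2)$. For $u\ne v$, the trinomial formula gives

$$\mathbb EY_{u,k}Y_{v,k}=\mathrm P(N_u=N_v=k)\,\frac{(2\lambda-2k)^2-(n-2k)}{(m-2)^2}.$$

Summed over $u\ne v$ and $k$, these terms are at least $-O(n)$. The risk is therefore $\Omega(m\lambda^2/n^2)=\Omega(n^{-3/5})$. ■

## 6. Simultaneous Convergence Rates

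Markov's inequality turns Theorem 4 into a confidence sphere of level $1-\delta$, at the cost of a factor $\delta^{-1/2}$ in the radius. This factor is asymptotically unnecessary. Moreover, simultaneous intervals for the individual OP's can be much shorter than that radius. Define

$$r_2=\sqrt{\frac{\log n}{2n}},\qquad r_\infty=\left(\frac{\log n}{2\pi}\right)^{1/4}\sqrt{\frac{\log\log n}n}.$$

**Theorem 7** *Let $q\in\{2,\infty\}$, fix $\epsilon\in(0,1)$, and let $4n/\log n\le m\le\infty$. Then*

$$\sup_{p\in\Delta}\mathrm P\big(\|\hat M^F-M\|_q>(1+\epsilon)r_q\big)\to0,\qquad\sup_{\hat M}\inf_{p\in\Delta_m}\mathrm P\big(\|\hat M-M\|_q\le(1-\epsilon)r_q\big)\to0.$$

*Hence, at every fixed confidence level in $(0,1)$, the smallest deterministic radius of an $l_q$ confidence ball that is valid over $\Delta_m$ is $(1+o(1))r_q$.*

The two limits are proved in Appendices C and F. Both use the following standard comparison. If $p(U)\le1-\epsilon$, the density of $(N_u)_{u\in U}$ with respect to independent $\mathrm{poi}_{\lambda_u}$ counts is

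$$\frac{\mathrm{poi}_{n(1-p(U))}\big(n-\sum_{u\in U}N_u\big)}{\mathrm{poi}_n(n)}\le\frac C{\sqrt\epsilon}.\tag{16}$$

## 7. Discussion and Conclusions

The two terms of (13) have different origins. The term $1-1/m$ comes from the unknown probabilities of the individual symbols. The other term is the cost of learning how these probabilities are distributed across the alphabet. In Laguerre coordinates, the mean of the GT correction is negligible above $x\approx\log n$. Below that level it can vary as much as the sampling noise does. This is why a single cutoff serves all alphabet sizes and both norms.

Our statements are asymptotic. The error terms in our bounds decay slowly, and we make no claim about moderate sample sizes. Theorem 5 identifies the leading term only when the supremum in (14) stays away from zero. We leave open the constants for sparser collections, and the optimal confidence cube for $m<4n/\log n$.

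## Appendix A - A Proof for Proposition 1

Fix $\tau>0$. Put $\rho=T/(T+\tau)$ and $z=1-\rho+\rho e^{\mathrm i\omega}$, so that $|z|^2=1-\rho(1-\rho)\xi(\omega)$. Let $h$ be finitely supported. Substituting $x=\rho t$ and using (8) and Parseval's identity, we get

$$\int_0^\infty e^{-\tau x/T}\tilde h^2dx=\rho\sum_i\Big(\sum_jh_j\mathrm{Bin}(i;j,\rho)\Big)^2=\frac\rho{2\pi}\int_{-\pi}^\pi\Big|\sum_jh_jz^j\Big|^2d\omega.\tag{17}$$

Taking $h=e_j$ and $\tau=1$, and using $\xi\ge4\omega^2/\pi^2$, gives (b).

For the other parts, assume that $j/T\to y\in[0,\infty]$. We use the continuity theorem (Feller, 1971, Section XIII.1). It states that if the Laplace transforms of positive measures on $[0,\infty)$ converge for all $\tau>0$, then their distribution functions converge at the continuity points of the limit.

**Finite $y$.** Let $h=\sum_ac_ae_{j+a}$, with finitely many fixed coefficients. Then (17) tends to $(2\pi)^{-1}\int|\sum_ac_ae^{\mathrm ia\omega}|^2e^{-\tau y\xi}d\omega$. The set $\{y\xi=1\}$ has measure zero, so

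$$\|\Pi_Th\|^2\to\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_ac_ae^{\mathrm ia\omega}\Big|^2\mathbb 1(y\xi\le1)\,d\omega,\qquad\frac1T\int_0^Tx\varphi_j^2\,dx\to\psi(y).\tag{18}$$

For $h=e_{j-1}-e_j$, the first limit is $\psi(y)/y$, read as $2$ at zero. This function is continuous and positive, which proves (a). The second limit and (10) prove the second bound in (c).

If $y=0$, then $\|\Pi_Te_j\|\to1$. So $\|\Pi_Te_j-e_j\|\to0$, and the first bound in (c) follows.

If $y>0$, polarization in (18) shows that $(\Pi_Te_j)_{j+a}$ tends to the $a$-th Fourier coefficient of $\mathbb 1(y\xi\le1)$. By (18) and Parseval's identity, the norms converge to the norm of this limit. The convergence therefore holds in $l_2(\mathbb Z)$. Taking differences gives (d), and also the first bound in (c), since $\psi(y)/y\le2$.

**Infinite $y$.** Part (c) follows from (b) and (10). For $h=e_{j-1}-e_j$, the last integrand in (17) is $\rho^2\xi|z|^{2j-2}$. Substitute $\omega=t\sqrt{T/j}$. By dominated convergence, $(j/T)^{3/2}$ times (17) tends to $\pi^{-1}\int_0^\infty t^2e^{-\tau t^2}dt$. Hence $(j/T)^{3/2}v_T(j)/j^2\to1/(3\pi)$, which is (a). ■

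## Appendix B - Proofs for Propositions 2 and 3

**A proof for Proposition 2.** By Fatou's lemma we may take $U$ finite, with $p(u)>0$ on $U$. Let $X_1,\dots,X_n$ be the sample, and let $\chi_u$ be the indicator of $u$, standardized to mean zero and variance one. For $u\ne v$ we have $\mathbb E\chi_u\chi_v=-\alpha_u\alpha_v$, where $\alpha_u^2=p(u)/(1-p(u))$. Expand

$$F_u(N_u)=\sum_{S\subseteq\{1,\dots,n\}}c_{u,S}\prod_{i\in S}\chi_u(X_i).$$

Terms with different sets $S$ are orthogonal, also across symbols. A set of size $r\ge1$ contributes

$$\sum_u\|c_{u,S}\|^2+(-1)^r\left(\Big\|\sum_u\alpha_u^rc_{u,S}\Big\|^2-\sum_u\alpha_u^{2r}\|c_{u,S}\|^2\right)$$

to the variance of the sum. For odd $r$ this is at most $(1+2\bar p)\sum_u\|c_{u,S}\|^2$. For even $r$, Cauchy-Schwarz gives the factor $1+\sum_u\alpha_u^4\le1+4\bar p$. Summing over $S$ proves the first claim.

At most one symbol has $p(u)>1/2$. Separating it and using $(\sqrt{3a}+\sqrt b)^2\le4(a+b)$ proves the second claim. ■

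**A proof for Proposition 3.** Let $B_u=(N_u-\lambda_u)e_{N_u}$. Binomial probabilities are at most $C/\sqrt{\operatorname{Var}N_u}$, so

$$\|\mathbb EB_u\|^2=\sum_k(k-\lambda_u)^2\,\mathrm P(N_u=k)^2\le C\sqrt n.$$

Thus the heavy symbols contribute $o(\sqrt n)$ to $\|\mathbb E(B+D)\|$.

The ratio of consecutive binomial probabilities gives $\mathbb EB_u=-(1-p(u))\mathbb Ed_{N_u}$. So a light symbol contributes

$$-(\mathrm{Id}-\Pi_T)\mathbb Ed_{N_u}-\frac{p(u)}{1-p(u)}\mathbb EB_u.$$

The second terms sum to $O(n^{1/4})$ in norm. By (8), the transform of $\mathbb Ed_{N_u}$ is $-xe^{-x/2}p(u)L_n'(p(u)x)$. By (6), its absolute value is at most $\lambda_uxe^{-(1-1/T)x/2}$. The sum of the first terms therefore has squared norm at most

$$n^2\int_T^\infty x^2e^{-(1-1/T)x}dx\le Cn^2T^2e^{-T}=O(n/\ell).$$

This proves the first claim.

For the variance, apply Proposition 2 to the light symbols and use $\operatorname{Var}B_u\le np(u)(1-p(u))$. It remains to show that the covariances involving a heavy symbol $u$ total $o(n)$.

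First let $v\ne u$ be one of the at most $4T$ symbols with $p(v)\ge1/(4T)$. Given $N_u+N_v=t$, a tie has probability at most $(t+1)^{-1/2}$. Hence $\mathrm P(N_u=N_v)\le\sqrt{T/n}$. Hölder's inequality gives

$$|\operatorname{Cov}(B_u,B_v)|\le Cn(T/n)^{1/4}+C\sqrt n.$$

There are only $O(T^2)$ such pairs.

Now let $B'$ be the sum of $B_v$ over the symbols with $p(v)<1/(4T)$. The size-bias identity and Chernoff's bound give $\mathrm P(N_v>n/(2T))\le\lambda_ve^{-cn/T}$ for each of them. Also $\mathrm P(N_u\le n/(2T))\le e^{-cn/T}$. Outside these events, $B_u$ is supported on $k>n/(2T)$ and $B'$ on $k\le n/(2T)$. Both norms are always at most $2n$, so $|\operatorname{Cov}(B_u,B')|\le e^{-\Omega(n/T)}$. ■

## Appendix C - The Upper Bound in Theorem 7

By Proposition 3, $B+D$ differs from the centered light part of $D$ by $O_P(\sqrt n)$, which is negligible in both norms.

Fix a small $\epsilon>0$. Split the light symbols into two sets of probability at most $\mu=1-\epsilon$ and $\mu=2\epsilon$, respectively, and let $U$ be one of them. For now let its counts be independent Poisson variables. Put

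$$Y_u=\Pi_Td_{N_u}\mathbb 1(N_u\le n),\qquad Z=\sum_{u\in U}(Y_u-\mathbb EY_u),$$

and let $\Sigma$ be the covariance operator of $Z$. Note that $\|Y_u\|\le n^{1/4+o(1)}$.

Stirling's bound gives $j\,\mathrm{poi}_\lambda(j-1)\le\sqrt{j/(2\pi)}+1$. Write $E_i=\sum_{j\ge1}j^i(h_{j-1}-h_j)^2$. By Cauchy-Schwarz,

$$\mathbb E\langle h,d_{N_u}\rangle^2=\lambda_u\sum_jj\,\mathrm{poi}_{\lambda_u}(j-1)(h_{j-1}-h_j)^2\le\lambda_u\left(\sqrt{E_0E_1/(2\pi)}+E_0\right).$$

A unit vector in the range of $\Pi_T$ has $E_0\le4$ and, by (10), $E_1\le T$. For $h=\Pi_Te_k$ we use Proposition 1(c), and for the trace we use Proposition 1(a). This gives

$$\|\Sigma\|_{op}\le Cn\sqrt T,\qquad\max_k\Sigma_{kk}\le\sigma^2:=(1+o(1))\mu n\sqrt{\frac T{2\pi}},\qquad\operatorname{tr}\Sigma\le(1+o(1))\frac{\mu nT}2.\tag{19}$$

By independence,

$$\operatorname{Var}\|Z\|^2\le2\operatorname{tr}\Sigma^2+\sum_u\mathbb E\|Y_u-\mathbb EY_u\|^4=O(n^2T^{3/2}).$$

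So $\|Z\|\le(1+\epsilon)\sqrt\mu\,nr_2$ with probability tending to one.

For the maximum norm, let $t=\sqrt{\log T}/\sigma$. Since $t\|Y_u\|=o(1)$ uniformly, $\mathbb E\cosh(tZ_k)\le\exp((1+o(1))t^2\Sigma_{kk}/2)$. By convexity of the exponential,

$$\mathbb E\sum_k(\cosh(tZ_k)-1)\le\frac{\operatorname{tr}\Sigma}{\sigma^2}\,T^{1/2+o(1)}\le T^{1+o(1)}.$$

Markov's inequality gives $\mathrm P(\|Z\|_\infty>(1+\epsilon)\sigma\sqrt{\log T})\le T^{-\epsilon+o(1)}$. Here $\sigma\sqrt{\log T}\sim\sqrt\mu\,nr_\infty$.

By (16), both exceptional events also have vanishing probability under the true law of the counts. Under that law, (16) further gives

$$\|\mathbb EZ\|^2\le\sup_{\|h\|=1}\mathbb E\langle h,Z\rangle^2\le C\|\Sigma\|_{op}=o(n^2r_\infty^2).$$

So the change of centering is negligible. Adding the two sets and letting $\epsilon\downarrow0$ completes the proof. ■

## Appendix D - A Gaussian Reduction for the Lower Bounds

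Fix a small $\eta>0$. For each $n$, suppose that we are given the following objects.

1. An integer $s=n^{1-o(1)}$ and a law $G$ on $[0,\infty)$, with $s\int\lambda\,dG\le(1-\eta)n$ and $\int\lambda^2dG\le n^{o(1)}$. Put $f(j)=\int\mathrm{poi}_\lambda(j)\,dG$.

2. A Euclidean space $H$ of dimension $\nu=n^{o(1)}$, and functions $\phi_\theta$ that are linear in $\theta\in H$. With $\dot f_\theta(j)=\int\mathrm{poi}_\lambda(j)\phi_\theta(\lambda)\,dG$, they satisfy
$$\sup_\lambda|\phi_\theta(\lambda)|\le n^{1/2-\eta+o(1)}\|\theta\|,\qquad\sum_j\frac{\dot f_\theta(j)^2}{f(j)}\le(1+o(1))\|\theta\|^2.\tag{20}$$

3. A set $I$ of integers in $[0,n^{o(1)}]$ such that $f(k),f(k+1)\ge n^{-o(1)}$ for $k\in I$.

Define $A:H\to\mathbb R^I$ by

$$(A\theta)_k=(k+1)\left(\dot f_\theta(k+1)-\frac{f(k+1)}{f(k)}\dot f_\theta(k)\right).$$

Draw $\theta$ from $\mathcal N(0,\ell^2\mathrm{Id})$ conditioned on $\|\theta\|\le\ell^4\sqrt\nu$. Let

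$$dG_\theta=\Big(1+s^{-1/2}\big(\phi_\theta-\textstyle\int\phi_\theta\,dG\big)\Big)dG.$$

The factor is uniformly $1+O(n^{-\eta/2})$, so $G_\theta$ is a probability law for large $n$. Draw $\lambda_1,\dots,\lambda_s$ independently from $G_\theta$, and then independent counts $N_u\sim\mathrm{poi}_{\lambda_u}$.

The target is $z_k=\sum_u\lambda_u\mathbb 1(N_u=k)$ for $k\in I$. For a possibly randomized function $\hat z$ of the counts $N$, write

$$z-\hat z=\beta+\zeta,\qquad\beta=\mathbb E[z\mid\theta,N]-\hat z,\qquad\zeta=z-\mathbb E[z\mid\theta,N].$$

Given $(\theta,N)$ the $\lambda_u$ are independent. Hence $\mathbb E\|\zeta\|^2\le s\,\mathbb E(\lambda_1-N_1)^2\le n$ for large $n$.

**Proposition 8** *Let $\Xi$ be a standard normal vector in $H$, let $q\in\{2,\infty\}$, and let $r\ge n^{1/4}$.*

*(a) If $\sqrt s\|A\Xi\|_q\ge(1-o_P(1))r$, then $\|\beta\|_q\ge(1-o_P(1))r$ for every sequence $\hat z$.*

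*(b) If $\mathrm P(\|z-\hat z\|_q\le r)\to0$ for every sequence $\hat z$, then*

$$\sup_{\hat M}\inf_{p\in\Delta_{s+1}}\mathrm P\big(n\|(\hat M_k-M_k)_{k\in I}\|_q\le r\big)\to0.$$

*For $q=2$ this implies $n^2R_n^*(\Delta_{s+1},I)\ge(1-o(1))r^2$.*

**Proof** (a) Given $\theta$, a count has law $f_\theta(j)=f(j)(1+\langle\theta,S(j)\rangle/\sqrt s)$, where $\langle\theta,S\rangle$ is $\dot f_\theta/f$ centered under $f$. By (20),

$$\|S(j)\|\le n^{1/2-\eta+o(1)},\qquad\Gamma:=\sum_jf(j)S(j)S(j)^\top\preceq(1+o(1))\mathrm{Id}.$$

Put $Y=s^{-1/2}\sum_uS(N_u)$ and $\hat\Gamma=s^{-1}\sum_uS(N_u)S(N_u)^\top$. Given $\theta$, the vector $Y$ has mean $\Gamma\theta$ and variance at most $2\nu$. The matrix $\hat\Gamma$ has mean at most $(1+o(1))\Gamma$, and its variance in Frobenius norm is at most $2\nu\max_j\|S(j)\|^2/s=o(1)$. Hence

$$\|Y\|=O_P(\ell\sqrt\nu),\qquad\|\hat\Gamma\|_{op}\le1+o_P(1).$$

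Expanding the logarithm, the log-likelihood ratio at $\vartheta$ is

$$\langle\vartheta,Y\rangle-\tfrac12\vartheta^\top\hat\Gamma\vartheta+O\big(n^{-\eta/2}\vartheta^\top\hat\Gamma\vartheta\big).$$

The remainder is $o_P(1)$ uniformly on the support of the prior.

Consider the normal law with covariance $(\hat\Gamma+\ell^{-2}\mathrm{Id})^{-1}$ and mean $(\hat\Gamma+\ell^{-2}\mathrm{Id})^{-1}Y$. Its mean is $O_P(\ell^3\sqrt\nu)$ and its covariance is at most $\ell^2\mathrm{Id}$. So it gives mass $1-o_P(1)$ to the support of the prior, and the posterior is within $o_P(1)$ of it in total variation. Its covariance is also at least $(1-o_P(1))\mathrm{Id}$.

For $k\in I$, the bound on $\Gamma$ gives $\|S(k)\|,\|S(k+1)\|\le n^{o(1)}$. Chebyshev's inequality gives $\max_{k\in I}|\Phi_k-sf(k)|=O_P(n^{1/2+o(1)})$. Therefore, uniformly on $I$,

$$\mathbb E[z_k\mid\theta,N]=\Phi_k(k+1)\frac{f_\theta(k+1)}{f_\theta(k)}=\Phi_k(k+1)\frac{f(k+1)}{f(k)}+\sqrt s(A\theta)_k+O_P(n^{o(1)}).$$

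Thus $\beta$ equals $\sqrt sA\theta$ plus a function of $(N,\hat z)$, up to $o_P(r)$.

By Anderson's inequality (Anderson, 1955), adding an independent vector to a centered normal vector cannot increase the probability of a symmetric convex set. Applying this conditionally on $(N,\hat z)$ proves (a).

(b) By Chebyshev's inequality, $\sum_u\lambda_u\le(1-\eta/2)n$ with probability tending to one. On this event let $p(u)=\lambda_u/n$ for $u\le s$, and give the remaining mass to one extra symbol.

In a sample of size $n$ from $p$, the extra count lies in $I$ with probability $o(1)$. Otherwise $nM_k=z_k$ on $I$. The counts $N_1,\dots,N_s$ determine the sample up to a uniformly random order, so $n\hat M$ restricted to $I$ is a randomized function $\hat z$ of them. Extend it arbitrarily to counts with sum above $n$.

By (16), the probability in (b) is at most $o(1)+C\,\mathrm P(\|z-\hat z\|_q\le r\mid\lambda_1,\dots,\lambda_s)$. Averaging over the $\lambda_u$ proves the claim. ■

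**Admissible perturbations.** Let $T'=(1-2\eta)\ell$ and $1\le\Lambda\le n^{o(1)}$. Suppose that $G$ dominates a fixed positive multiple of the exponential law with mean $\Lambda$. Then

$$f(j)\ge c\,e^{-j/\Lambda}/\Lambda\quad\text{for all }j.\tag{21}$$

Let $h$ lie in the range of $\Pi_{T'}$, fix an integer $i\ge1$, and put $\rho=e^{-i/\Lambda}$. By (9),

$$\rho^jh_j=\int_0^\infty\mathrm{poi}_\lambda(j)\left[\frac{e^{-(1/\rho-1)\lambda}}\rho\int_0^{T'}e^{x/2}\tilde h(x)J_0\big(2\sqrt{\lambda x/\rho}\big)dx\right]d\lambda.$$

The bracket is at most $Cn^{1/2-\eta}\|h\|e^{-\lambda/\Lambda}$ in absolute value. It therefore defines a signed measure whose density with respect to $G$ is bounded by $C\Lambda n^{1/2-\eta}\|h\|$.

Consequently, let $h$ in the range of $\Pi_{T'}$ depend linearly on $\theta$, with $\|h\|\le C\|\theta\|$. For any fixed coefficients $c_1,\dots,c_R$, the choice

$$\dot f_\theta(j)=\sum_{i=1}^Rc_ie^{-ij/\Lambda}h_j\tag{22}$$

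arises from functions $\phi_\theta$ that satisfy the first condition in (20).

## Appendix E - The Lower Bound in Theorem 4

**Small alphabets.** Fix $m$, and fix $p_0\in\Delta_m$ with distinct positive entries. Clip $\hat M$ to $[0,1]$ and put $\hat p(u)=\hat M_{N_u}$. For $p$ near $p_0$, the counts are distinct except with exponentially small probability. When they are distinct, $\|\hat p-p\|\le\|\hat M-M\|$.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives

$$\liminf_n\ \sup_pn\,\mathbb E\|\hat p-p\|^2\ge1-\sum_up_0(u)^2,$$

where the supremum is over any neighborhood of $p_0$. Letting $p_0$ approach the uniform law, we get $\liminf nR_n^*(\Delta_m)\ge1-1/m$.

The risk is monotone in $m$. So this also covers $m\to\infty$ with $m\le n/\ell^4$, where the last term of (13) vanishes. By monotonicity again, it remains to treat $n/\ell^4\le m\le\lceil4n/\ell\rceil$.

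**The prior.** Let $s=m-1$ and $\Lambda=n/m$, and assume that $y_n=\Lambda/\ell\to y\in[1/4,\infty]$. Locally uniformly on $(0,\infty)$, the ratio $V(y_nt)/\bar V(y_n)$ tends to a continuous function $F(t)\le1+t$. It equals $V(yt)/\bar V(y)$ if $y<\infty$, and $\sqrt t$ otherwise.

Fix $\epsilon>0$. By the definition of $\bar V$, some finitely supported law with mean one gives $F$ an average above $1-\epsilon$. For $y=\infty$, take the point mass at one. Smooth this law into a continuous compactly supported density with mean slightly below one. Let $W$ be its square root, multiplied by a constant slightly below one, and put

$$g(t)=W(t)^2+\Big(1-\int W^2\Big)e^{-t}.$$

For suitable $0<t_0<t_1$,

$$\int W^2<1,\qquad\int tg<1,\qquad\int_{t_0}^{t_1}tW^2>1-\epsilon,\qquad\int_{t_0}^{t_1}FW^2>1-\epsilon.\tag{23}$$

These inequalities survive small changes of $W$ in $L^2((1+t)dt)$. Approximating $e^tW(t)$ uniformly by a polynomial in $e^{-t}$, we may therefore assume that $W(t)=\sum_{i=1}^Rc_ie^{-it}$.

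Let $G$ have density $g(\lambda/\Lambda)/\Lambda$, and take $\eta<1-\int tg$. Set

$$I=\mathbb Z\cap[t_0\Lambda,t_1\Lambda],\qquad H=\operatorname{span}\{\Pi_{T'}e_k:k\le t_1\Lambda+1\},$$

$$\dot f_\theta(j)=a_j\theta_j,\qquad a_j=W(j/\Lambda)/\sqrt\Lambda.$$

This has the form (22). A term $e^{-it}$ of $g$ contributes $(1+i/\Lambda)^{-j-1}$ to $\Lambda f(j)$. Hence

$$\Lambda f(j)=g(j/\Lambda)+O(1/\Lambda)\quad\text{for }j=O(\Lambda).$$

For large $j/\Lambda$ we use (21) and $W(t)^2\le Ce^{-2t}$. It follows that $a_j^2\le f(j)$ for all $j$ when $n$ is large. So all the assumptions of Appendix D hold.

**The term $\beta$.** On $I$ we have $f(k+1)/f(k)=1+O(1/\Lambda)$, and so

$$(A\theta)_k=-a_{k+1}\langle d_{k+1},\theta\rangle+O(\Lambda^{-1/2})\,\theta_k.$$

The second part has Frobenius norm $O(1)$. By (10), the first part has squared operator norm $O(\ell)$. By Proposition 1(a), its squared Frobenius norm is

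$$\sum_{k\in I}a_{k+1}^2v_{T'}(k+1)\sim\ell^2\bar V(y_n)(1-2\eta)^2\int_{t_0}^{t_1}F\Big(\frac t{1-2\eta}\Big)W(t)^2dt.$$

For small $\eta$ and large $n$, this gives $\|A\|_F^2\ge(1-\epsilon)\ell^2\bar V(y_n)$. In particular, $\|A\|_{op}=o(\|A\|_F)$.

The variable $\|A\Xi\|^2$ has mean $\|A\|_F^2$ and variance at most $2\|A\|_{op}^2\|A\|_F^2$, so it concentrates. Since $m\ell^2\bar V(y_n)=n\ell\Psi(y_n)$, Proposition 8(a) gives

$$\|\beta\|^2\ge(1-\epsilon-o_P(1))\,n\ell\,\Psi(y_n).$$

**The term $\zeta$.** Condition on $(\theta,N,\hat z)$. If $N_u=k\in I$, the density of $\lambda_u$ with respect to the $\mathrm{Gamma}(k+1,1)$ law is $(1+o(1))g(\lambda/\Lambda)/(\Lambda f(k))$. This density is bounded, and it is $1+o(1)$ for $|\lambda-k|\le\Lambda^{2/3}$. So $\lambda_u$ has variance $(1+o(1))k$ and fourth central moment $O(k^2)$.

With probability tending to one, $\Phi_k=(1+o(1))sf(k)$ throughout $I$. The $\zeta_k$ are then independent and centered, with variances $(1+o(1))skf(k)=O(s)$ and fourth moments $O(s^2)$. Chebyshev's inequality gives

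$$\|\zeta\|^2=(1+o_P(1))\,n\int_{t_0}^{t_1}tg,\qquad\langle\beta,\zeta\rangle=O_P(\sqrt s\,\|\beta\|)=o_P(n+\|\beta\|^2).$$

Therefore

$$\|z-\hat z\|^2\ge(1-\epsilon-o_P(1))\,n\,(1+\ell\Psi(y_n)).$$

Apply Proposition 8(b) and let $\epsilon\downarrow0$. ■

## Appendix F - The Lower Bounds in Theorems 5 and 7

**The prior.** Take at most three levels $\Lambda_i\asymp\ell$ and real weights $m_i\asymp n/\ell$, with $\sum m_i\le m$ and $\sum m_i\Lambda_i\le n$. Let $G_0$ give $\Lambda_i$ a mass proportional to $m_i$. Let $\Lambda$ be its mean and $f_0$ its Poisson mixture.

Let $G$ mix $G_0$ and the exponential law with mean $\Lambda$, with weights $1-\eta$ and $\eta$. Put

$$s=\Big\lfloor(1-\eta)\sum m_i\Big\rfloor,\qquad a_j=\sqrt{(1-\eta)f_0(j)},\qquad w_j=e^{j/\Lambda}a_j.$$

We first show that

$$\sup_{j\ge1}j|w_j-w_{j-1}|=O(\ell^{1/4}).\tag{24}$$

For one level, $w_j$ is a bounded multiple of $\sqrt{\mathrm{poi}_\mu(j)}$ with $\mu=\Lambda_ie^{2/\Lambda}$, and $w_{j-1}/w_j=\sqrt{j/\mu}$. So (24) follows from the Stirling bound $\mathrm{poi}_\mu(j)\le j^{-1/2}e^{-(\sqrt j-\sqrt\mu)^2}$. For several levels, $w_j$ is the Euclidean norm of a vector of such terms, and the triangle inequality applies.

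**Multiplication by $w$ nearly preserves the cutoff.** We use the spectral gap argument of Davis and Kahan (1970). Let $Q$ be the operator that multiplies $\tilde h$ by $x$, and let $w$ act coordinatewise. Since $w_j$ decays faster than exponentially, $w$ maps $l_2$ into the domain of $Q$. By (7) and (24), $\|Qw-wQ\|_{op}=O(\ell^{1/4})$.

Let $T''=(1-3\eta)\ell$ and $\mathcal E=(\mathrm{Id}-\Pi_{T'})w\Pi_{T''}$. The projections commute with $Q$. For a unit vector $h$ in the range of $\Pi_{T''}$,

$$T'\|\mathcal Eh\|\le\|Q\mathcal Eh\|\le\|\mathcal EQh\|+O(\ell^{1/4})\le T''\|\mathcal E\|_{op}+O(\ell^{1/4}).$$

Hence $\|\mathcal E\|_{op}=O(\ell^{-3/4})$.

**The perturbation.** Let $I_0$ consist of the integers within $\sqrt{\Lambda_i/\eta}$ of some $\Lambda_i$, and let $I\subseteq I_0$. Put $H=\operatorname{span}\{\Pi_{T''}e_k:k\le\max I_0+1\}$ and

$$\dot f_\theta(j)=e^{-j/\Lambda}(\Pi_{T'}w\theta)_j=a_j\theta_j-e^{-j/\Lambda}(\mathcal E\theta)_j.$$

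This has the form (22). Since $a_j^2\le f(j)$, (21) gives

$$\Big(\sum_j\dot f_\theta(j)^2/f(j)\Big)^{1/2}\le(1+O(\ell^{-1/4}))\|\theta\|.$$

On $I_0$, the quantities $f(k)$, $f(k+1)$ and $a_{k+1}^2$ all equal $(1+o(1))a_k^2\asymp\ell^{-1/2}$. So the assumptions of Appendix D hold. Moreover, $A$ differs from the map $\theta\mapsto(-a_k\langle d_{k+1},\theta\rangle)_{k\in I}$ by $o(\ell^{3/4})$ in operator norm.

The rows $A_k$ therefore satisfy $\|A_k\|^2\sim a_k^2v_{T''}(k+1)\asymp\ell^{3/2}$. Given $\epsilon>0$, for small $\eta$ and large $n$ we obtain

$$\|A\|_{op}^2=O(\ell^{3/2}),\qquad s\|A_k\|^2\ge(1-\epsilon)\,\ell^2V(k/\ell)\sum_im_i\,\mathrm{poi}_{\Lambda_i}(k).\tag{25}$$

In the applications below, $\|\zeta\|=O_P(\sqrt n)$ is negligible.

**Theorem 5.** Let $F(\lambda)=\lambda\psi(\lambda/\ell)\mathrm{poi}_\lambda(\mathcal K)$. Choose a finitely supported $p$ within $o(1)$ of the supremum in (14). Apply Carathéodory's theorem to the planar points $(\lambda_u,F(\lambda_u))$. It gives three levels and nonnegative weights with

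$$\sum m_i\le m,\qquad\sum m_i\Lambda_i=n,\qquad\sum m_iF(\Lambda_i)=\sum_uF(\lambda_u).$$

Pass to a subsequence on which each $m_iF(\Lambda_i)/n$ converges, and discard the levels with limit zero. If none remains, there is nothing to prove. The remaining levels have $\Lambda_i\asymp\ell$ and $m_i\asymp n/\ell$, and $\mathrm{poi}_{\Lambda_i}(\mathcal K)$ is bounded away from zero.

Take $I=I_0\cap\mathcal K$. Chebyshev's inequality gives $\mathrm{poi}_{\Lambda_i}$ a mass of at least $1-\eta$ within $\sqrt{\Lambda_i/\eta}$ of $\Lambda_i$. For small $\eta$, (25) then yields

$$s\|A\|_F^2\ge(1-2\epsilon)\,\ell\sum_im_iF(\Lambda_i).$$

In particular $\|A\|_F^2\ge c\ell^2$, so $\|A\|_{op}=o(\|A\|_F)$ and $\|A\Xi\|$ concentrates as in Appendix E. Apply both parts of Proposition 8 and let $\epsilon\downarrow0$.

**Theorem 7.** Use the single level $\Lambda=\ell/4$ with weight $4n/\ell$. For $q=2$ take $I=I_0$. The preceding argument gives $s\|A\|_F^2\ge(1-2\epsilon)n\ell/2$, and Proposition 8 proves the claim.

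For $q=\infty$ take $I=\{k:|k-\Lambda|\le\epsilon\sqrt\Lambda\}$. By (25) and Stirling's formula, each coordinate of $\sqrt sA\Xi$ has variance at least $(1-O(\epsilon))n\sqrt{\ell/(2\pi)}$.

The correlation matrix of these coordinates has bounded operator norm, again by (25). So each of its rows has $O(\epsilon^{-2})$ entries above $\epsilon$. A greedy selection gives $\Omega(\sqrt\ell)$ coordinates with pairwise correlations at most $\epsilon$.

By Slepian's inequality (Slepian, 1962), the maximum of these standardized coordinates stochastically dominates the maximum of equally many standard normal variables with common correlation $\epsilon$. The latter is $(\sqrt{1-\epsilon}+o_P(1))\sqrt{\log\ell}$. Hence

$$\sqrt s\|A\Xi\|_\infty\ge(1-O(\epsilon)-o_P(1))\,nr_\infty.$$

Since $\epsilon$ is arbitrary, Proposition 8 completes the proof. ■
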